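\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact and efficient post-selection inference via orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

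\begin{abstract}
Dharamshi, Zou and Witten (2026) test a hypothesis selected on a noisy copy of the data by orthogonalizing the data against that copy. Their Type I error guarantee is asymptotic, and it requires a smoothly parameterized null with an asymptotically linear estimator. We consider selected nulls stating that a chosen subset of the observations share a distribution, which may be completely unknown or may lie in an exponential family. We show that orthogonalization can then be carried out exactly. The resulting p-value is uniform conditional on the noisy copy, for every sample size, selection rule and noise density. Exactness has no first-order cost: with a test function that we identify, the test attains the local power envelope of all conditionally valid tests, simultaneously over selection rules that retain a positive fraction of the data. After changepoint detection, this gives a distribution-free test for a shift in location whose local power equals that of the best conditionally valid test that knows the error density.
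\end{abstract}

\section{Introduction}

A hypothesis suggested by a dataset cannot be tested on that dataset as though it had been fixed beforehand. Remedies go back at least to sample splitting (Cox, 1975). They now include conditioning on the selection event (Fithian et al., 2014) and selecting on a randomized version of the data (Tian and Taylor, 2018; Rasines and Young, 2023); Neufeld et al.\ (2026) survey the area. This paper concerns the setting in which the analyst may do anything at all with a noisy copy of the data, and asks what can be guaranteed afterwards.

To be specific, let $X_1,\dots,X_n$ be independent, and let $Y_i=X_i+W_i$, where $W_i$ is external noise with a known density. A null hypothesis is chosen by looking at $Y$. Dharamshi, Zou and Witten (2026), hereafter DZW, estimate $\E[X_i\mid Y_i]$ under this null, sum the residuals against a test function $g$, and debias the sum. Their main result (Theorems 3 and 4) is that the Type I error given $Y$ converges in probability to the nominal level. It assumes a density that is differentiable in the unknown parameter, an asymptotically linear estimator of that parameter under the selected null, an invertible debiasing matrix, a scalar $g$, and a Lindeberg condition. Their nonparametric construction is developed only for pre-specified hypotheses, and they leave the best choice of $g$ open.

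We strengthen this result in three ways, for nulls stating that the observations in a selected set have a common distribution. Every post-selection example in DZW is of this form.
\begin{enumerate}
\item The Type I error given $Y=y$ \emph{equals} $\alpha$, for every $n$ and $y$ (Theorem \ref{thm:valid}). No estimator or debiasing step is needed, and the test function may be vector-valued.
\item The common distribution may be \emph{completely unspecified}. The conditional Gaussian limit continues to hold, with no smoothness or invertibility assumption (Theorem \ref{thm:clt}).
\item With the right test function, \emph{no conditionally valid test has higher local power} (Theorem \ref{thm:opt}). The test of DZW can fall short of this bound for every choice of $g$ (Proposition \ref{prop:are}).
\end{enumerate}

Our construction divides the selected set into small random blocks and centres each observation at its conditional mean given $Y$ and a sufficient statistic for its block. The main work lies in showing that this extra conditioning discards nothing of first order, however slowly the blocks grow and however the selected set depends on $Y$.

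Conditioning on a sufficient statistic is a classical device; see Fithian et al.\ (2014) and Barber and Janson (2022). In the nonparametric case it leads to a weighted permutation law of the kind used by Kalbfleisch (1978) and in the conditional permutation test of Berrett et al.\ (2020). Liang and Qin (2000) and Ning et al.\ (2017) condition within pairs or small groups to make such laws tractable. Theorem \ref{thm:valid} applies these ideas to the law of $X$ given $Y$. The closest precursors of Theorems \ref{thm:clt} and \ref{thm:opt} are Michel (1979) and Holst (1981), for samples from an exponential family, and two papers on weighted permutations. Harchaoui et al.\ (2020) expand conditional means given two empirical marginals, assuming a square-integrable kernel with a spectral gap. Duan et al.\ (2026) prove a central limit theorem when the log-weights converge uniformly to a continuous function. The projection onto additive functions that appears in both papers appears here too. Our weights, however, may vanish, and an arbitrary selection need not leave a spectral gap, so we use a different argument.

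Among other post-selection methods, data thinning (Neufeld et al., 2024) and data fission (Leiner et al., 2025) are exact in particular parametric families, while score thinning (Perry et al., 2026) is asymptotic. Exact tests are available after nonparametric changepoint detection (Fithian et al., 2015) and after clustering Gaussian data with unknown covariance (Chen and Gao, 2026). These two methods must rerun or characterize the selection algorithm. Our test, like that of DZW, uses only its output.

Section \ref{sec:exact} constructs the test and Section \ref{sec:power} studies its power. Section \ref{sec:cases} treats changepoints and clusters, and Section \ref{sec:disc} discusses limitations. All proofs are in the supplement.

\section{Orthogonalizing exactly under a selected null}
\label{sec:exact}

Let $X_i\sim F_i$ be independent, with values in $\cX=\R^p$ or $\Z^p$. Let the $W_i$ be independent of each other and of the data, with a known density $f_R$ with respect to Lebesgue or counting measure. We do not require $f_R$ to be symmetric. In the notation of DZW, $X_i^{(1)}=Y_i$ and $X_i^{(2)}=2X_i-Y_i$, so orthogonalizing $X^{(2)}$ against $X^{(1)}$ amounts to orthogonalizing $X$ against $Y$. For a distribution $F$ and a point $y\in\cX$, put
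\begin{equation}\label{eq:post}
F^{y}(dx)=\frac{f_R(y-x)\,F(dx)}{\int f_R(y-x')\,F(dx')}.
\end{equation}
Given $Y=y$, the $X_i$ are independent with laws $F_i^{y_i}$. We write $P_y$ for this conditional law. We consider only those $y$ for which the denominators are positive and finite, as they are almost surely.

The analyst uses $y$ to choose a set $S=S(y)\subseteq\{1,\dots,n\}$, and wishes to test
\begin{equation}\label{eq:null}
H_0(y):\quad\text{there is } F\in\mathcal F \text{ such that } F_i=F \text{ for all } i\in S.
\end{equation}
Nothing is assumed about $F_i$ for $i\notin S$. We allow two kinds of family $\mathcal F$. Each comes with a statistic $\tau$ and a linear space $\cT$ of nuisance scores.

\begin{exmp}[Model N]
$\mathcal F$ contains every distribution on $\cX$. Here $\tau(x)$ is the point mass at $x$, so a sum of $\tau$'s records a sample without its order. The space $\cT$ consists of all bounded measurable functions on $\cX$.
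\end{exmp}

\begin{exmp}[Model E]
$\mathcal F$ is an exponential family with densities proportional to $e^{\theta^\top\tau(x)}$, for $\theta$ in an open subset of $\R^s$, and $\cT=\{\beta^\top\tau:\beta\in\R^s\}$. We assume that $\tau$ takes values in $\Z^s$, or else that for some $k_0$ the sum of $k_0$ independent copies of $\tau(X)$ has a Lebesgue density. The zero-inflated Poisson family, with $\tau(x)=(x,1\{x=0\})$ in each coordinate, is of the first type. The Gaussian family with unknown mean and covariance is of the second.
\end{exmp}

For a block $B\subseteq S$, write $\tau_B=\sum_{i\in B}\tau(X_i)$.

\begin{proposition}\label{prop:suff}
Under $H_0(y)$, the law of $(X_i)_{i\in B}$ given $Y=y$ and $\tau_B$ does not depend on $F$. In Model N, if $\tau_B$ has atoms $(x_j)_{j\in B}$, it is the law of $(x_{\sigma(i)})_{i\in B}$, where the permutation $\sigma$ of $B$ has probability proportional to $\prod_{j\in B}f_R(y_j-x_{\sigma(j)})$.
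\end{proposition}

We write $\E_0$ and $\Var_0$ for moments under this known law. In Model N, for instance,
\[
\E_0[X_i\mid\tau_B]=\frac{\sum_\sigma x_{\sigma(i)}\prod_{j\in B}f_R(y_j-x_{\sigma(j)})}{\sum_\sigma\prod_{j\in B}f_R(y_j-x_{\sigma(j)})}.
\]
This ratio replaces the estimated ratio $\hat N/\hat D$ of DZW. It is exactly unbiased for $\E[X_i\mid Y_i]$ conditional on $Y$, which is why no debiasing is needed.

\begin{algorithm}[Post-selection inference via exact orthogonalization]\label{alg}
\mbox{}

Input: the data; a noise density $f_R$; Model N or E; a block size $m$; a number of resamples $M$.
\begin{enumerate}
\item Add noise to form $y$. Use $y$ in any way to choose $S$ and test functions $\psi_i:\cX\to\R^d$, $i\in S$.
\item Order $S$ uniformly at random, and cut it into $\lceil |S|/m\rceil$ blocks whose sizes differ by at most one.
\item With $\psi_B=\sum_{i\in B}\psi_i(X_i)$, compute
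\[
D_n=\frac1{\sqrt n}\sum_B\big(\psi_B-\E_0[\psi_B\mid\tau_B]\big),\qquad
\hat\Omega_n=\frac1n\sum_B\Var_0[\psi_B\mid\tau_B].
\]
Set $T_n=D_n^\top\hat\Omega_n^{+}D_n$, where $+$ denotes the pseudoinverse. For a one-sided test with $d=1$, set $T_n=D_n$ instead. If these moments do not exist, set $T_n=0$.
\item Redraw every block independently from the law in Proposition \ref{prop:suff}, and recompute the statistic. Repeat to obtain $T^{(1)},\dots,T^{(M)}$.
\item Draw $U\sim\mathrm{Uniform}(0,1)$, and reject if $\hat p\le\alpha$, where
\[
\hat p=\frac{\#\{j:T^{(j)}>T_n\}+U\big(1+\#\{j:T^{(j)}=T_n\}\big)}{M+1}.
\]
\end{enumerate}
\end{algorithm}

The moment tested by DZW corresponds to $\psi_i(x)=g(y_i)x$. Let $\cG$ be the $\sigma$-field generated by the random ordering, the statistics $\tau_B$, and the observations outside $S$.

\begin{theorem}[Exact validity of Algorithm \ref{alg}]\label{thm:valid}
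For every $n$, $m$, $M$ and $y$, and every selection rule, if $H_0(y)$ holds then
\[
P(\hat p\le\alpha\mid Y=y)=\alpha\qquad\text{for all }\alpha\in(0,1).
\]
This remains true if the test functions also depend on the variables generating $\cG$.
\end{theorem}

Since Model N contains every family, its test is also exact for \eqref{eq:null} with any smaller $\mathcal F$.

\begin{remark}
In Model N, the total weight of all assignments of a set $A\subseteq B$ of values to the first $|A|$ positions satisfies a recursion over subsets with $|A|$ terms. The same recursion gives the two moments of $\psi_B$, and running it backwards gives exact draws. For fixed $p$ and $d$, Steps 3--5 therefore take $O(n2^m+nmM)$ operations. The results below need only $m\to\infty$, so $m\le\log_2n$ suffices.
\end{remark}

\section{Power of the exact test}
\label{sec:power}

\subsection{Local alternatives and admissible selections}
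\label{sec:setting}

Fix $F\in\mathcal F$. Expectations involving an unindexed pair $(X,Y)$ refer to $X\sim F$ and $Y=X+W$. Distributions $F_n'\ll F$ form a \emph{local sequence with score $h$} if $\sqrt n\{(dF_n'/dF)^{1/2}-1\}\to h/2$ in $L^2(F)$. We fix:
\begin{itemize}
\item local sequences $F_{n,1},\dots,F_{n,K}$ with scores $h_1,\dots,h_K$, which need not lie in $\mathcal F$;
\item a feature map $b:\cX\to\R^r$ and a function $G\ge0$ with $\E[G(Y)^2\|b(X)\|^2]<\infty$;
\item deterministic sets $I_n\subseteq\{1,\dots,n\}$, indexing the observations whose laws are equal or close to $F$. The analyst need not know $I_n$.
\end{itemize}
A sequence of selections is \emph{admissible} if $S\subseteq I_n$, $\liminf|S|/n>0$, and $\psi_i(x)=g_ib(x)$ for $d\times r$ matrices with $\|g_i\|\le G(y_i)$. Apart from this, $S$ and the $g_i$ are arbitrary functions of the whole of $y$. They need not be stable or converge.

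Give each $i\in S$ an arbitrary label $\ell_i\in\{1,\dots,K\}$. We compare the null law $P_y^0$, under which $F_i=F$ on $S$, with the alternative $P_y^1$, under which $F_i=F_{n,\ell_i}$ on $S$. The laws outside $S$ are the same under both. Put $Q_i=F^{y_i}$, and for an array of functions $u=(u_i)_{i\in S}$ define
\begin{equation}\label{eq:In}
\cI_n(u)=\inf_{a\in\cT}\frac1n\sum_{i\in S}\Var_{Q_i}(u_i-a).
\end{equation}
This is a squared distance to a linear space, so it is a quadratic form. Let $\cI_n(\cdot,\cdot)$ be its bilinear form, applied coordinatewise to vectors. With $h=(h_{\ell_i})_{i\in S}$, set
\[
\Omega_n=\cI_n(\psi,\psi),\qquad\mu_n=\cI_n(\psi,h),\qquad J_n=\cI_n(h).
\]

Supplement \ref{app:An} constructs sets $A_n$ of typical values of $y$. They depend on neither the selection nor the labels, and $P(Y\in A_n)\to1$ whenever each $X_i$ with $i\in I_n$ has one of the laws $F,F_{n,1},\dots,F_{n,K}$. \emph{The limits below hold along every sequence $y\in A_n$, for all admissible selections and all labels, whenever $m\to\infty$ and $M\to\infty$.}

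\subsection{The cost of conditioning}

Centring given $\tau_B$ removes every sum $\sum_{i\in B}a(X_i)$ with $a\in\cT$. It also removes all nonlinear functions of $\tau_B$. The next lemma shows that, to first order, only the sums are lost.

\begin{lemma}\label{lem:key}
Let $(X_i,Z_i)$ be independent with common law $\bar Q(dx,dz)=q_z(x)F(dx)\nu(dz)$, where $\nu$ is a probability measure on a Polish space and each $q_z$ is a probability density. In Model E, assume $\tau\in L^2(\bar Q)$. For $u\in L^2(\bar Q)$, define
\[
v_k(u)=\frac1k\,\E\,\Var\Big[\sum_{i=1}^ku(X_i,Z_i)\ \Big|\ Z_1,\dots,Z_k,\ \sum_{i=1}^k\tau(X_i)\Big].
\]
Then $v_k(u)\to\inf_{a\in\cT}\E\,\Var[u(X_1,Z_1)-a(X_1)\mid Z_1]$ as $k\to\infty$.
\end{lemma}

The lemma places no condition on $q_z$. We need this generality because $\nu$ will be a subsequential limit produced by an unknown selection rule. Below, $z_{1-\alpha}$ and $q_{d,1-\alpha}$ are the standard normal and $\chi^2_d$ quantiles.

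\begin{theorem}[Conditional Gaussianity and local power]\label{thm:clt}
In the setting of Section \ref{sec:setting}, suppose that $\liminf\lambda_{\min}(\Omega_n)>0$. Then $\hat\Omega_n-\Omega_n\to0$ in probability under $P_y^0$ and $P_y^1$, and
\[
\Omega_n^{-1/2}D_n\overset{D}{\to}N_d(0,I_d)\ \text{ under }P_y^0,\qquad
\Omega_n^{-1/2}(D_n-\mu_n)\overset{D}{\to}N_d(0,I_d)\ \text{ under }P_y^1.
\]
The power $P_y^1(\hat p\le\alpha)$ equals $P\{\chi^2_d(\mu_n^\top\Omega_n^{-1}\mu_n)>q_{d,1-\alpha}\}+o(1)$ for the quadratic test, and $\Phi(\mu_n/\sqrt{\Omega_n}-z_{1-\alpha})+o(1)$ for the one-sided test.
\end{theorem}

\subsection{Optimality and the choice of test function}

\begin{theorem}[The power envelope is attained]\label{thm:opt}
In the setting of Section \ref{sec:setting}:
\begin{enumerate}
\item[(a)] Let $\vartheta_n$ be any test based on $(X,Y)$ that has level $\alpha$ for $H_0(y)$ conditional on $Y=y$. Then
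\begin{equation}\label{eq:env}
P_y^1(\vartheta_n=1)\le\Phi\big(\sqrt{J_n}-z_{1-\alpha}\big)+o(1).
\end{equation}
It suffices that the conditional level be at most $\alpha+o(1)$ along each null sequence $F_n^a\propto e^{a/\sqrt n}F$, $a\in\cT$.
\item[(b)] The one-sided test of Algorithm \ref{alg} with $\psi_i=h_{\ell_i}$ attains equality in \eqref{eq:env}. So does any admissible scalar $\psi$ with $\cI_n(c\psi-h)\to0$ for some $c>0$.
\end{enumerate}
\end{theorem}

The competitor in part (a) may be tailored to $F$, the alternative and the labels. Part (b) says that the best test function is the score of the alternative, up to scale and nuisance scores.

\section{Case studies}
\label{sec:cases}

The results in this section may use smaller sets $A_n$, whose probability still tends to one.

\subsection{Inference after changepoint detection}

We work in Model N. Suppose that $S$ is the union of two disjoint intervals $S_1$ and $S_2$, such as the segments on either side of an estimated changepoint. Let their lengths satisfy $\liminf n_l/n>0$, and let $\ell_i=l$ on $S_l$.

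\begin{corollary}\label{cor:cp}
We have
\[
J_n=\frac{n_1n_2}{n(n_1+n_2)}\,\E\,\Var[h_2(X)-h_1(X)\mid Y]+o(1),
\]
and $\psi_i=1\{i\in S_2\}(h_2-h_1)$ attains \eqref{eq:env}. Moreover, \eqref{eq:env} holds for tests that are only required to be valid along given local sequences with scores $th_1+(1-t)h_2$, for rational $t\in[0,1]$.
\end{corollary}

A parametric family with open parameter set and common support that is differentiable in quadratic mean contains such sequences whenever $h_1$ and $h_2$ are among its scores. Restricting the null to that family therefore gains no local power.

For a change in location, even the score can be learned. Let $p=1$, and let $F$ have a positive, absolutely continuous density $f$ with score $\varphi=-f'/f$ and finite Fisher information $I(f)$. Bickel (1982, Section 6) gives an estimator $\hat\varphi$, based on an independent sample from $f$, such that $\int(\hat\varphi-\varphi)^2f\to0$ in probability for every such $f$; see also van der Vaart (1998, Section 25.8).

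\begin{corollary}\label{cor:adapt}
Let $F_{n,l}$ be $F$ shifted by $t_l/\sqrt n$, with $t_1<t_2$. Let $I_n=\{1,\dots,n\}$, and suppose that every observation has one of the laws $F_{n,l}$. Compute $\hat\varphi$ from the first $\lceil\sqrt n\rceil$ observations, exclude these from $S$, and take $\psi_i=1\{i\in S_2\}\hat\varphi$. The one-sided test is exact in Model N, and its conditional power is
\[
\Phi\bigg((t_2-t_1)\sqrt{\frac{n_1n_2}{n(n_1+n_2)}\big\{I(f)-I(f*f_R)\big\}}-z_{1-\alpha}\bigg)+o(1).
\]
Up to $o(1)$, no conditionally valid test does better, even if $f$ is known up to location.
\end{corollary}

Each $Y_i$ carries information $I(f*f_R)$ about location. The test thus recovers all of the information that was not released for selection.

We next compare with DZW. When $p=1$, their Lemma 2 linearizes their statistic, up to scale, as
\begin{equation}\label{eq:dzw}
\frac1{\sqrt n}\sum_{i\in S}\big\{u_i(X_i)-\E_{Q_i}u_i\big\}+o_P(1),\qquad u_i(x)=g_ix-a(x),
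\end{equation}
where $a\in L^2(F)$ accounts for estimation and debiasing.

\begin{proposition}\label{prop:are}
Let $p=1$, $n_1=n_2$ and $h_1=-h_2$. Assume that $\E[(1+G(Y)^2)X^2]<\infty$ and $\E\,\Var[h_2(X)\mid Y]>0$. Consider a statistic of the form \eqref{eq:dzw} under $P_y^0$, with $|g_i|\le G(y_i)$ and with the variance of the leading term bounded away from zero. Under $P_y^1$, its $\chi_1^2$ test has noncentrality at most $\varrho J_n+o(1)$, where, with $0/0=0$,
\[
\varrho=\frac{\E\big[\Cov(h_2(X),X\mid Y)^2/\Var(X\mid Y)\big]}{\E\,\Var[h_2(X)\mid Y]}.
\]
If $f_R>0$, then $\varrho<1$ unless $h_2$ is affine $F$-almost everywhere. For a change in variance with $F=N(0,1)$ and $W\sim N(0,c)$, we have $\varrho=2/(2+c)$.
\end{proposition}

Our quadratic test with $\psi=h$ has noncentrality $J_n$. For a change in variance with $c=2$, this is at least twice what DZW obtain with any $g$. Their changepoint study uses $t_5$ errors, whose location score is not affine, so the gain is strict there too.

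\subsection{Inference after clustering}

If cluster memberships are drawn independently, then the observations are a sample from a mixture. The null \eqref{eq:null} is then true in Model N, and no valid test can detect the clusters. A restriction on $\mathcal F$ is unavoidable, and Model E supplies one. In particular, Theorem \ref{thm:valid} gives an exact test after any clustering algorithm in the zero-inflated Poisson model that DZW use for single-cell data.

Theorem \ref{thm:opt} also identifies the test function. Take $p=1$, and let $F=\mathrm{ZIP}(\lambda,\pi)$ have mass function $f$. Let $F_{n,1}$ be the equal mixture of $\mathrm{ZIP}(\lambda\pm\delta n^{-1/4},\pi)$. A second-order Taylor expansion, dominated by a multiple of $(1+x^2)2^x\in L^2(F)$, shows that this is a local sequence with score $\frac12\delta^2\partial_\lambda^2f/f$. This score differs from $\delta^2x^2/(2\lambda^2)$ by a constant plus an element of $\cT$. Hence $\psi_i(x)=x^2$ attains \eqref{eq:env} for every $(\lambda,\pi,\delta)$ and every admissible union of estimated clusters. It gives a post-selection version of the classical dispersion test (Neyman and Scott, 1966).

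\section{Discussion}
\label{sec:disc}

For selected hypotheses of homogeneity, orthogonalization requires neither asymptotics nor a parametric model, and its exact form is locally optimal.

Some limits should be kept in view. DZW formulate their theorem for general selected parameter sets, whereas we treat \eqref{eq:null}. For a parametric family outside Model E our test remains exact, but we have shown that it is optimal relative to that family only for changepoints. The power results are local. They keep $p$ and $f_R$ fixed, require $|S|$ to be of order $n$, and give no rate in $m$. The envelope concerns tests that are valid given all of $Y$, so a method that knows the selection rule and conditions on less may exceed it. Finally, in Model E with continuous data, drawing from the law in Proposition \ref{prop:suff} is a computational problem that we have not addressed.

\section*{References}
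{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62.

Dharamshi, A., Zou, R. and Witten, D. (2026). Testing hypotheses via orthogonalization. arXiv:2606.29732.

Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

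Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. (2015). Selective sequential model selection. arXiv:1512.02565.

Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Holst, L. (1981). Some conditional limit theorems in exponential families. \emph{Ann. Probab.} 9.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62.

Michel, R. (1979). On the asymptotic efficiency of conditional tests for exponential families. \emph{Ann. Statist.} 7.

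Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.} 25.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Neyman, J. and Scott, E. L. (1966). On the use of $C(\alpha)$ optimal tests of composite hypotheses. \emph{Bull. Int. Statist. Inst.} 41.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. \emph{Ann. Statist.} 45.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.\par}

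\newpage
\appendix
\section*{Supplementary Materials}
\section{Proofs of technical results}

Throughout, $u^{[c]}=\max(-c,\min(u,c))$ denotes $u$ clipped at $\pm c$.

\subsection{Proofs of Proposition \ref{prop:suff} and Theorem \ref{thm:valid}}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
By \eqref{eq:post}, $(X_i)_{i\in B}$ has density proportional to $\prod_{i\in B}f_R(y_i-x_i)$ with respect to $F^{\otimes B}$. By Bayes' rule, its law given $\tau_B$ is the corresponding conditional law under $F^{\otimes B}$, reweighted by this product. In Model N that conditional law is a uniformly random arrangement of the atoms. In Model E it is free of $\theta$ by sufficiency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Under $P_y$ and given $\cG$, the blocks are independent with the laws in Proposition \ref{prop:suff}. The test functions, the centring terms and $\hat\Omega_n$ are fixed. Hence $T_n,T^{(1)},\dots,T^{(M)}$ are conditionally independent and identically distributed. Given also their unordered values, $T_n$ is a uniform draw from those values. Then $\hat p$ is its randomized probability integral transform, which is uniform on $(0,1)$.
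\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

In this subsection $(X,Z)\sim\bar Q$. Write $\xi_i=(X_i,Z_i)$ and $\Sigma_k(u)=\sum_{i\le k}u(\xi_i)$. Let $\mathcal H_k$ be the $\sigma$-field generated by $Z_1,\dots,Z_k$ and $\sum_{i\le k}\tau(X_i)$. Each $\sqrt{v_k}$ is a seminorm bounded by the norm of $L^2(\bar Q)$. Therefore
\[
\mathcal N=\{u\in L^2(\bar Q):v_k(u)=0\text{ for all }k\}
\]
is a closed subspace. It contains $\mathcal A=\{a(x)+c(z):a\in\cT,\ c\in L^2(\nu)\}$. The limit claimed in Lemma \ref{lem:key} is the squared distance from $u$ to $\mathcal A$, so the next three lemmas prove it.

\begin{slemma}
$v_k(u)$ converges to the squared distance from $u$ to $\mathcal N$.
\end{slemma}

\begin{proof}
Let $\mathcal M$ be the set of mean-zero $u$ with $\|\E[\Sigma_j(u)\mid\mathcal H_j]\|_2=o(\sqrt j)$ as $j\to\infty$. This norm is at most $\sqrt j\|u\|_2$, so $\mathcal M$ is a closed subspace.

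Fix $w\in L^2(\bar Q)$ and $k$. The residual $\kappa(\xi_1,\dots,\xi_k)=\Sigma_k(w)-\E[\Sigma_k(w)\mid\mathcal H_k]$ is a symmetric, square-integrable, mean-zero kernel. Let $U_j$ be its average over all $k$-subsets $B$ of $\{1,\dots,j\}$. The term for $B$ has mean zero given $\tau_B$, $(Z_i)_{i\in B}$ and $(\xi_i)_{i\notin B}$. These variables determine those generating $\mathcal H_j$, so $\E[U_j\mid\mathcal H_j]=0$.

Put $\kappa_1(\xi_1)=\E[\kappa\mid\xi_1]$. The Hoeffding decomposition (van der Vaart, 1998, Chapter 12) gives $\|U_j-(k/j)\Sigma_j(\kappa_1)\|_2=O(1/j)$. Hence $\|\E[\Sigma_j(\kappa_1)\mid\mathcal H_j]\|_2=O(1)$, and $\kappa_1\in\mathcal M$. Moreover, by symmetry,
\[
\langle w,\kappa_1\rangle=\E[w(\xi_1)\kappa]=k^{-1}\E[\Sigma_k(w)\kappa]=v_k(w).
\]
Thus $w\perp\mathcal M$ implies $w\in\mathcal N$. Taking orthogonal complements gives $\mathcal N^\perp\subseteq\mathcal M$.

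Finally, write $u=u_0+u_1$ with $u_0\in\mathcal N$ and $u_1\in\mathcal N^\perp$. Then
\[
v_j(u)=v_j(u_1)=\|u_1\|_2^2-j^{-1}\|\E[\Sigma_j(u_1)\mid\mathcal H_j]\|_2^2\to\|u_1\|_2^2.\qedhere
\]
\end{proof}

\begin{slemma}
In Model N, $\mathcal N$ is the closure of $\mathcal A$.
\end{slemma}

\begin{proof}
Fix a real-valued Borel version of $u\in\mathcal N$. Call $(x_0,z_1,x_1,\dots,z_k,x_k)$ a \emph{path} if $q_{z_i}(x_{i-1})q_{z_i}(x_i)>0$ for all $i$. Call $\sum_{i\le k}\{u(x_i,z_i)-u(x_{i-1},z_i)\}$ its \emph{increment}. ``Almost every'' refers to products of $F$ and $\nu$ over the free coordinates.

\emph{Closed paths have increment zero.} Since $v_k(u)=0$, the sum $\sum_iu(x_i,z_i)$ agrees with a function symmetric in $x_1,\dots,x_k$ almost everywhere on $\{\prod_iq_{z_i}(x_i)>0\}$. The product measure is invariant under a cyclic shift of the $x_i$. Hence almost every path with $x_0=x_k$ has increment zero.

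\emph{Increments depend only on endpoints.} Let $\Lambda_k(x_0,x)$ be $\nu^{\otimes k}\otimes F^{\otimes(k-1)}$ restricted to the paths of length $k$ from $x_0$ to $x$, and let $\Lambda=\sum_k2^{-k}\Lambda_k$. One path followed by the reversal of another is a closed path. By Fubini's theorem, for almost every $(x_0,x)$, the increments of $\Lambda\otimes\Lambda$-almost every pair of paths agree. If $\Lambda(x_0,x)\ne0$, the increment is then $\Lambda(x_0,x)$-almost everywhere equal to a constant $\gamma(x_0,x)$. This constant is measurable in $(x_0,x)$, since its arctangent is the $\Lambda$-average of the arctangent of the increment. Call $x_0$ \emph{good} if this agreement holds for almost every $x$. Almost every $x_0$ is good.

\emph{Local solutions.} Let $X'$ be a conditionally independent copy of $X$ given $Z$. The law of $(X,Z,X')$ is equivalent to the product measure on paths of length one. Call a Borel set $C$ \emph{solvable} if there is a Borel function $a$ on $C$ such that, almost surely on $\{X\in C\}$,
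\begin{equation}\label{eq:solv}
X'\in C\quad\text{and}\quad u(X',Z)-u(X,Z)=a(X')-a(X).
\end{equation}
For good $x_0$, the set $C(x_0)=\{x:\Lambda(x_0,x)\ne0\}$ is solvable with $a=\gamma(x_0,\cdot)$. Indeed, almost every path from $x_0$ of a given length ends in $C(x_0)$ and has increment equal to $a$ at its endpoint. Apply this to a path of length $k+1$ and to its first $k$ steps, and subtract. This gives \eqref{eq:solv} for almost every one-step path starting at a point $x$ with $\Lambda_k(x_0,x)\ne0$. Now take the union over $k$.

\emph{A global solution.} If $C$ is solvable, then $1_C(X)=1_C(X')$ almost surely, by symmetry. A countable union of solvable sets is therefore solvable: at each point, use the function attached to the first set containing it. So there is a solvable $C^*$ maximizing $P(X\in C^*)$. Suppose that this probability is less than one. Given $X=x_0$, the variable $X'$ has $F$-density proportional to $\int q_z(x_0)q_z(\cdot)\,\nu(dz)$. Its law is thus concentrated on $C(x_0)$ and is absolutely continuous with respect to the law of $X$. We can choose a good $x_0\notin C^*$ for which this law also gives no mass to $C^*$. Then $P(X\in C(x_0)\setminus C^*)>0$, contradicting maximality.

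Hence $u(X,Z)-a(X)=u(X',Z)-a(X')$ almost surely. The two sides are independent given $Z$, so $u=a(x)+c(z)$ almost surely for some measurable $c$. Clipping is odd and $1$-Lipschitz, so $|a^{[j]}+c^{[j]}|\le|a+c|=|u|$. By dominated convergence, the elements $a^{[j]}+c^{[j]}$ of $\mathcal A$ converge to $u$ in $L^2(\bar Q)$.
\end{proof}

\begin{slemma}
In Model E, $\mathcal N=\mathcal A$.
\end{slemma}

\begin{proof}
Let $u\in\mathcal N$. Let $\mathbb G$ be $\Z^s$ or $\R^s$ as appropriate, taking $k_0=1$ in the first case. Put $\tilde Z=(Z_1,\dots,Z_{k_0})$ and $T=\sum_{i\le k_0}\tau(X_i)$. Given $\tilde Z=z$, the variable $T$ has a density $f_z$ on $\mathbb G$. Since $v_{k_0}(u)=0$, we may write $\Sigma_{k_0}(u)=\tilde u(T,\tilde Z)$. For $\eta\in\R$, define
\[
\omega_{z,\eta}(t)=\frac{f_z(t)}{1+f_z(t)}\,e^{\ii\eta\tilde u(t,z)}.
\]
Its $L^1$ and $L^2$ norms are at most one. Since $v_{kk_0}(u)=0$, a sum of $k$ independent copies of $\tilde u(T,\tilde Z)$ is a function of the copies of $\tilde Z$ and the sum of the copies of $T$. Therefore, for almost every $z_1,\dots,z_k$,
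\[
|\omega_{z_1,\eta}*\dots*\omega_{z_k,\eta}|=\omega_{z_1,0}*\dots*\omega_{z_k,0}\quad\text{almost everywhere.}
\]
Apply Plancherel's theorem and average over $z_1,\dots,z_k$. With a hat denoting the Fourier transform and $\Psi(\zeta,\eta)=\E|\hat\omega_{\tilde Z,\eta}(\zeta)|^2$, this gives
\[
\int\Psi(\zeta,\eta)^k\,d\zeta=\int\Psi(\zeta,0)^k\,d\zeta<\infty\qquad\text{for all }k\ge1.
\]
Here $\zeta$ ranges over $[-\pi,\pi]^s$ or $\R^s$. The function $\Psi(\cdot,\eta)$ is continuous, and in the second case it vanishes at infinity, by the Riemann--Lebesgue lemma and dominated convergence. Taking $k$th roots and letting $k\to\infty$ shows that $\Psi(\cdot,\eta)$ and $\Psi(\cdot,0)$ have the same maximum. So there is $\zeta_\eta$ with $\Psi(\zeta_\eta,\eta)=\Psi(0,0)$.

Let $T'$ be a conditionally independent copy of $T$ given $\tilde Z$. Set $\Delta=T-T'$ and $\Gamma=\tilde u(T,\tilde Z)-\tilde u(T',\tilde Z)$. Then
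\[
\Psi(\zeta,\eta)=\E\bigg[\frac{e^{\ii(\zeta^\top\Delta+\eta\Gamma)}}{\{1+f_{\tilde Z}(T)\}\{1+f_{\tilde Z}(T')\}}\bigg],
\]
so $e^{\ii(\zeta_\eta^\top\Delta+\eta\Gamma)}=1$ almost surely for each $\eta$. The support of $(\Delta,\Gamma)$ thus lies in the closed group
\[
\mathbb K=\{(\delta,\gamma)\in\mathbb G\times\R:\ e^{\ii(\zeta_\eta^\top\delta+\eta\gamma)}=1\text{ for all }\eta\}.
\]
If $(0,\gamma)\in\mathbb K$ then $\gamma=0$. Hence $\mathbb K$ is the graph of an additive map on a subgroup $\mathbb K_0$ of $\mathbb G$.

If $\mathbb G=\Z^s$, then $\mathbb K_0$ has a basis of linearly independent vectors, so the map is the restriction of a linear one. If $\mathbb G=\R^s$, then $\mathbb K_0$ is $\sigma$-compact, and it has positive Lebesgue measure because $\Delta$ has a density. By Steinhaus's theorem it contains a neighbourhood of zero, so it equals $\R^s$. An additive map on $\R^s$ with closed graph is linear.

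In both cases $\Gamma=\beta^\top\Delta$ almost surely for some $\beta$. Thus $\Sigma_{k_0}(u-\beta^\top\tau)$ has zero variance given $\tilde Z$. Its terms are conditionally independent, so $u-\beta^\top\tau$ is a function of $z$.
\end{proof}

\subsection{Construction of the sets $A_n$}
\label{app:An}

For a local sequence $F_n'$ with score $h'$, and for $y\in\cX$, define
\[
e_n(y)=\int\Big\{\Big(\frac{d(F_n')^y}{dF^y}\Big)^{1/2}-1-\frac{h'-\E_{F^y}h'}{2\sqrt n}\Big\}^2dF^y.
\]
If $(F_n')^y$ is undefined, read the ratio as zero, so that $e_n(y)\ge1$.

\begin{slemma}\label{lem:dqm}
$n\,\E\,e_n(Y)\to0$.
\end{slemma}

\begin{proof}
Let $v=(dF_n'/dF)^{1/2}-1$, and let $\|\cdot\|_y$ be the norm of $L^2(F^y)$. The square root in $e_n(y)$ equals $(1+v)/\|1+v\|_y$. For an absolute constant $C$,
\[
\Big\|\frac{1+v}{\|1+v\|_y}-1-(v-\E_{F^y}v)\Big\|_y\le C\min(\|v\|_y,\|v\|_y^2).
\]
This follows from Taylor's theorem if $\|v\|_y\le1/2$, and from the triangle inequality otherwise. Hence
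\[
ne_n(Y)\le2C^2\,n\|v\|_Y^2\min(1,\|v\|_Y^2)+2\|\sqrt n\,v-h'/2\|_Y^2.
\]
The last term has mean tending to zero, by the definition of a local sequence. For the same reason $n\|v\|_Y^2$ converges in $L^1$. It is therefore uniformly integrable, while $\|v\|_Y\to0$ in probability. So the first term also has mean tending to zero.
\end{proof}

Choose a countable set $\cT_0\subset\cT$ as follows. In Model E, take rational $\beta$. In Model N, take the union over integers $j$ of a countable $L^1(F)$-dense subset of $\{a:|a|\le j\}$; this union is dense in $L^2(F')$ for every probability measure $F'\ll F$. For $a\in\cT$, the laws $F_n^a\propto e^{a/\sqrt n}F$ lie in $\mathcal F$ for large $n$, and they form a local sequence with score $a-\E_Fa$.

Let $\mathcal D$ be the Polish space of probability densities in $L^1(F)$. The map $y\mapsto dF^y/dF\in\mathcal D$ is Borel, so there are compact sets $\mathcal K_j\subset\mathcal D$ with $P(dF^Y/dF\notin\mathcal K_j)\to0$. Let $\bar G(x,y)=G(y)\|b(x)\|+\sum_l|h_l(x)|$, adding $\|\tau(x)\|$ in Model E. Define
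\[
\chi_j(y)=1\{dF^y/dF\notin\mathcal K_j\}+1\{G(y)>j\}+\int\bar G^2\,1\{\bar G>j\}\,dF^y.
\]
Then $\E\chi_j(Y)\to0$ as $j\to\infty$. If $X_i\sim F$ for all $i\in I_n$, each of the following countably many statistics tends to zero in probability:
\begin{enumerate}
\item[(i)] $\{n^{-1}\sum_{i\in I_n}\chi_j(y_i)-\E\chi_j(Y)\}_+$ for each $j$, by the law of large numbers;
\item[(ii)] $\sum_{i\in I_n}e_n(y_i)$ for each $F_{n,l}$ and each $F_n^a$ with $a\in\cT_0$, by Lemma \ref{lem:dqm}.
\end{enumerate}
Enumerate them. Let $A_n$ be the set on which the first $j_n$ are at most $1/j_n$, where $j_n\to\infty$ slowly enough that $P(Y\in A_n)\to1$. Each statistic then tends to zero along every sequence $y\in A_n$. Any product over $I_n$ of the laws $F,F_{n,1},\dots,F_{n,K}$ is contiguous to $F^{\otimes I_n}$, by local asymptotic normality (van der Vaart, 1998, Lemma 25.14). So $P(Y\in A_n)\to1$ under these laws too. Countably many further statistics that tend to zero in probability can be added to the list, and we do so in Supplement \ref{app:cases}.

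\subsection{Proof of Theorem \ref{thm:clt}}
\label{app:clt}

\emph{Passing to a limit.} Let $N=|S|$ and $z_i=(dQ_i/dF,g_i,\ell_i)$. Let $\nu_n$ be the empirical law of $(z_i)_{i\in S}$ on $\mathcal D\times\R^{d\times r}\times\{1,\dots,K\}$. By (i) and admissibility, $(\nu_n)$ is tight. It suffices to prove each claim along a further subsequence of an arbitrary subsequence. We may therefore assume that $N/n\to\rho>0$ and $\nu_n\to\nu$ weakly. Write $q_z(x)$ for a jointly measurable version of the first component of $z$, and put $\bar Q(dx,dz)=q_z(x)F(dx)\nu(dz)$.

For $z=(q,g,\ell)$, set $\psi(x,z)=gb(x)$ and $h(x,z)=h_\ell(x)$. Let $\cU$ be the span of $\cT$, the coordinates of $\psi$, and $h,h_1,\dots,h_K$. Identify $u\in\cU$ with the array $u_i=u(\cdot,z_i)$. Since $|u_i|\le C\{1+\bar G(\cdot,y_i)\}$, (i) gives
\begin{equation}\label{eq:ui}
\lim_{c\to\infty}\limsup_{n}\frac1n\sum_{i\in S}\E_{Q_i}\big[u_i^2\,1\{|u_i|>c\}\big]=0.
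\end{equation}
Let $\mathcal C$ be the class of bounded measurable $w(x,z)$ that are continuous in $z$ for each $x$. It contains $u^{[c]}$ for $u\in\cU$. For $w\in\mathcal C$, the mean and variance of $w(\cdot,z)$ under $q_zF$ are bounded continuous functions of $z$. Together with \eqref{eq:ui}, this shows that $\cU\subset L^2(\bar Q)$ and that
\[
\frac1n\sum_{i\in S}\Var_{Q_i}(u_i)\to\|u\|_*^2:=\rho\,\E_{\bar Q}\Var[u\mid Z].
\]
Put $\cI(u)=\inf_{a\in\cT}\|u-a\|_*^2$. From here on, expectations are under $P_y^0$ and include the random ordering. Define
\[
L_n(u)=\frac1{\sqrt n}\sum_{i\in S}\{u_i(X_i)-\E_{Q_i}u_i\},\qquad D_n(u)=L_n(u)-\E[L_n(u)\mid\cG].
\]
Then $D_n=D_n(\psi)$, and $D_n(a)=0$ for $a\in\cT$. By \eqref{eq:ui} and the Lindeberg theorem, $L_n(u)\overset{D}{\to}N(0,\|u\|_*^2)$.

\begin{slemma}\label{lem:array}
For each $u\in\cU$:
\begin{enumerate}
\item[(a)] $\cI_n(u)\to\cI(u)$, $\E D_n(u)^2\to\cI(u)$, and $\inf_{a\in\cT}\lim_n\E\{D_n(u)-L_n(u-a)\}^2=0$;
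\item[(b)] $\E[D_n(u)^2\mid\cG]\to\cI(u)$ and $\E[e^{\ii D_n(u)}\mid\cG]\to e^{-\cI(u)/2}$ in $L^1$.
\end{enumerate}
\end{slemma}

\begin{proof}
Fix $k$. Following the random ordering, cut each block into sub-blocks of size $k$, leaving fewer than $k$ indices over. There are $o(n)$ blocks, so there are $(\rho/k+o(1))n$ sub-blocks. Let $\cG^k\supseteq\cG$ be generated by the ordering, the statistics $\tau_{B'}$ of the sub-blocks, and all observations lying in no sub-block. Put $D_n^k(u)=L_n(u)-\E[L_n(u)\mid\cG^k]$.

First take $w\in\mathcal C$. For independent $X_i\sim q_{z_i}F$, $i\le k$, the expected variance of $\sum_iw(X_i,z_i)$ given $\sum_i\tau(X_i)$ is
\[
V(z_1,\dots,z_k)=\inf_\phi\int\Big\{\sum_iw(x_i,z_i)-\phi\Big(\sum_i\tau(x_i)\Big)\Big\}^2\prod_iq_{z_i}(x_i)F(dx_i),
\]
where we may restrict to $|\phi|\le k\|w\|_\infty$. These integrals are continuous in $(z_1,\dots,z_k)$, uniformly in $\phi$. So $V$ is bounded and continuous, and $\int V\,d\nu^{\otimes k}=kv_k(w)$.

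Now $\E[D_n^k(w)^2\mid\cG^k]=n^{-1}\sum_{B'}V_{B'}$, where $V_{B'}$ is the conditional variance of the sum over $B'$. Given the ordering, the $V_{B'}$ are bounded and independent, with means $V((z_i)_{i\in B'})$. The indices of two distinct sub-blocks form a uniform sample of size $2k$ from $S$ without replacement, so the law of their $z_i$ converges to $\nu^{\otimes2k}$. Thus $\E V_{B'}\to kv_k(w)$ and $\E[V_{B'}V_{B''}]\to k^2v_k(w)^2$, where neither expectation depends on the choice of distinct sub-blocks. This proves the first limit in
\begin{equation}\label{eq:sub}
\E[D_n^k(w)^2\mid\cG^k]\to\rho v_k(w),\qquad\E[e^{\ii D_n^k(w)}\mid\cG^k]\to e^{-\rho v_k(w)/2}\qquad\text{in }L^1.
\end{equation}
The second follows because, given $\cG^k$, $D_n^k(w)$ is a sum of at most $n$ independent centred terms, each bounded by $O(n^{-1/2})$.

Next take $u\in\cU$ and $w=u^{[c]}$. We have $\|D_n^k(u)-D_n^k(w)\|_2\le\|L_n(u-w)\|_2$. By \eqref{eq:ui}, the limit superior of the right side vanishes as $c\to\infty$. Also $v_k(u^{[c]})\to v_k(u)$. Hence $\E D_n^k(u)^2\to\rho v_k(u)$.

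For every $a\in\cT$, $D_n(u)$ is an orthogonal projection of $L_n(u-a)$, and $D_n^k(u)$ is an orthogonal projection of $D_n(u)$. Therefore
\[
\E D_n^k(u)^2\le\E D_n(u)^2\le\cI_n(u)\le\E L_n(u-a)^2.
\]
The outer terms converge to $\rho v_k(u)$ and $\|u-a\|_*^2$. By Lemma \ref{lem:key}, $\rho v_k(u)\to\cI(u)$ as $k\to\infty$. So both inner terms converge to $\cI(u)$. Pythagoras' theorem now gives
\[
\E\{L_n(u-a)-D_n(u)\}^2\to\|u-a\|_*^2-\cI(u),\qquad
\E\{D_n(u)-D_n^k(u)\}^2\to\cI(u)-\rho v_k(u).
\]
The first limit completes (a). By the second, for any $\epsilon>0$ we can choose $k$ and then $w=u^{[c]}$ so that $\limsup_n\|D_n(u)-D_n^k(w)\|_2<\epsilon$ and $|\rho v_k(w)-\cI(u)|<\epsilon$. Taking expectations given $\cG$ in \eqref{eq:sub} and letting $\epsilon\to0$ proves (b).
\end{proof}

Let $P_y^a$ be the conditional law when $F_i=F_n^a$ on $S$, with the laws outside $S$ unchanged.

\begin{slemma}\label{lem:lan}
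Under $P_y^0$, $\log(dP_y^1/dP_y^0)=L_n(h)-\frac12\|h\|_*^2+o_P(1)$. For $a\in\cT_0$, the same holds with $(P_y^a,a)$ in place of $(P_y^1,h)$.
\end{slemma}

\begin{proof}
This is Le Cam's standard expansion. Let $r_i$ be the square root of the $i$th likelihood ratio, minus one. By (ii), $r_i$ differs from half the $i$th term of $L_n(h)$ by errors whose second moments sum to $o(1)$. With \eqref{eq:ui}, this gives $\sum r_i^2\to\|h\|_*^2/4$ in $L^1$ and $\max|r_i|\to0$ in probability. It also gives $\sum(r_i-\E r_i)=L_n(h)/2+o_P(1)$. Since $\E(1+r_i)^2=1$, we have $\sum\E r_i=-\frac12\sum\E r_i^2\to-\|h\|_*^2/8$. Substitute these into $2\sum\log(1+r_i)=2\sum r_i-\sum r_i^2+o_P(1)$. The argument for $P_y^a$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Lemma \ref{lem:array} and polarization, $\Omega_n\to\Omega=\cI(\psi,\psi)$, $\mu_n\to\mu=\cI(\psi,h)$, and $\hat\Omega_n\to\Omega$ in probability.

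By Lemma \ref{lem:array}(a), each linear combination of the coordinates of $D_n$ and $L_n(h)$ is approximated arbitrarily well in $L^2$ by some $L_n(u)$ with $u\in\cU$. So $(D_n,L_n(h))$ is asymptotically centred Gaussian, with covariance equal to the limit of its covariances. Here $\Var(D_n)\to\Omega$ and $\E[D_nL_n(h)]=\E[D_nD_n(h)]\to\mu$. By Lemma \ref{lem:lan} and Le Cam's first and third lemmas, $P_y^1$ is contiguous to $P_y^0$, and $D_n\overset{D}{\to}N_d(\mu,\Omega)$ under $P_y^1$.

Apply Lemma \ref{lem:array}(b) to $u=t^\top\psi$ for each $t\in\R^d$. It shows that the resampling law of $D_n$ converges weakly in probability to $N_d(0,\Omega)$. Since $\hat\Omega_n$ is $\cG$-measurable, the resampling distribution function of $T_n$ converges uniformly in probability to a continuous limit $H$. This limit is the $\chi_d^2$ distribution function for the quadratic test and that of $N(0,\Omega)$ for the one-sided test. As $M\to\infty$, we obtain
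\begin{equation}\label{eq:phat}
\hat p=1-H(T_n)+o_P(1)
\end{equation}
under $P_y^0$. By contiguity, \eqref{eq:phat} and the convergence of $\hat\Omega_n$ also hold under $P_y^1$. The power formulas follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}
Work along a subsequence as in Supplement \ref{app:clt}, so that $J_n\to\cI(h)$.

(a) Fix $a\in\cT_0$ and put $\delta=\|h-a\|_*$. By Lemma \ref{lem:lan} and Le Cam's third lemma, $\log(dP_y^1/dP_y^a)\overset{D}{\to}N(-\delta^2/2,\delta^2)$ under $P_y^a$. By assumption $\limsup P_y^a(\vartheta_n=1)\le\alpha$. The Neyman--Pearson lemma then gives
\begin{equation}\label{eq:np}
\limsup_nP_y^1(\vartheta_n=1)\le\Phi(\|h-a\|_*-z_{1-\alpha}).
\end{equation}
Since $\cT_0$ is dense in $\cT$ for the norm of $L^2(\bar Q)$, the infimum of $\|h-a\|_*^2$ over $\cT_0$ is $\cI(h)$.

(b) If $\cI_n(c\psi-h)\to0$, then $c^2\Omega_n$ and $c\mu_n$ both converge to $\cI(h)$. When $\cI(h)>0$, Theorem \ref{thm:clt} gives equality in \eqref{eq:env}. When $\cI(h)=0$, apply (a) to the test and to its complement, which has exact level $1-\alpha$. This shows that the power tends to $\alpha$, as required.
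\end{proof}

\subsection{Proofs for Section \ref{sec:cases}}
\label{app:cases}

For any $\phi$ with $\E|\phi(Y)|<\infty$, the strong law of large numbers implies that
\begin{equation}\label{eq:int}
\max_{\text{intervals }B\subseteq I_n}\ \frac1n\Big|\sum_{i\in B}\{\phi(y_i)-\E\phi(Y)\}\Big|
\end{equation}
tends to zero in probability when $X_i\sim F$ on $I_n$. We may thus add \eqref{eq:int} to the list defining $A_n$, for countably many $\phi$. We work along subsequences with $n_l/n\to\rho_l>0$, and write $|u|_\circ^2=\E\,\Var[u(X)\mid Y]$.

\begin{proof}[Proof of Corollary \ref{cor:cp}]
Add \eqref{eq:int} for $\phi(y)=\Var_{F^y}(u)$, with $u=h_2-h_1$ and with $u=h_l-a$, $a\in\cT_0$. Then $\|h-a\|_*^2=\rho_1|h_1-a|_\circ^2+\rho_2|h_2-a|_\circ^2$ for $a\in\cT_0$. As $\cT_0$ is dense in $L^2(F)$, the infimum is
\[
\cI(h)=\frac{\rho_1\rho_2}{\rho_1+\rho_2}\,|h_2-h_1|_\circ^2.
\]
For the stated $\psi$ we have $h-\psi=h_1$. This is a function of $x$ alone in $L^2(\bar Q)$, so $\cI(h-\psi)=0$ and Theorem \ref{thm:opt}(b) applies.

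Finally, add the given local sequences to (ii). Their scores $a_t=th_1+(1-t)h_2$ lie in $\cU$, so Lemma \ref{lem:lan} and \eqref{eq:np} hold for them with the same proofs. We have $\|h-a_t\|_*^2=\{\rho_1(1-t)^2+\rho_2t^2\}|h_2-h_1|_\circ^2$, whose infimum over rational $t\in[0,1]$ is $\cI(h)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The estimator $\hat\varphi$ is $\cG$-measurable, so Theorem \ref{thm:valid} gives exactness. The shift of $F$ by $t/\sqrt n$ is a local sequence with score $t\varphi$. The location score of $f*f_R$ is $\E[\varphi(X)\mid Y]$, so $|\varphi|_\circ^2=I(f)-I(f*f_R)$. Corollary \ref{cor:cp} now gives the upper bound for known $f$. It also gives the stated power for $\psi_i^*=1\{i\in S_2\}\varphi$.

It remains to replace $\varphi$ by $\hat\varphi$. Suppose first that all $n$ observations have law $F$, and put
\[
\epsilon_n=\frac1n\sum_{i>\lceil\sqrt n\rceil}\int(\hat\varphi-\varphi)^2\,dF^{Y_i}.
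\]
Then $\E[\epsilon_n\mid\hat\varphi]\le\int(\hat\varphi-\varphi)^2f$, so $\epsilon_n\to0$ in probability. Add $\E[\min(1,\epsilon_n)\mid Y=y]$ to the list defining $A_n$. Along $y\in A_n$ we then have $\E[D_n(\psi-\psi^*)^2\mid\hat\varphi]\le\epsilon_n\to0$ in probability. Hence $\E[D_n(\psi-\psi^*)^2\mid\cG]\to0$ in probability. The observed statistic and its resampling law thus change by $o_P(1)$, so \eqref{eq:phat} holds with $D_n(\psi^*)$ in place of $T_n$. By Lemma \ref{lem:lan}, applied to the full index set, the alternative is contiguous to this null given $Y=y$. So \eqref{eq:phat} holds under the alternative as well, and the limiting power is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:are}]
Take $b(x)=x$, add $|a|$ to $\bar G$, and add $a$ to $\cU$. By Lemma \ref{lem:lan} and Le Cam's third lemma, the limiting noncentrality is $\langle u,h\rangle_*^2/\|u\|_*^2$. Put $\tilde X=X-\E[X\mid Y]$, and write
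\[
h_2(X)-\E[h_2(X)\mid Y]=\beta(Y)\tilde X+w(X,Y),\qquad\E[w\tilde X\mid Y]=0.
\]
The numerator of $\varrho$ is $\E[\beta(Y)^2\tilde X^2]$. Let $s_i=-1$ on $S_1$ and $s_i=1$ on $S_2$, so that $h_{\ell_i}=s_ih_2$. Add \eqref{eq:int} for the functions $\Cov_{F^y}(a,w(\cdot,y))$ and $\beta(y)^2\Var(X\mid Y=y)$. Since $n_1=n_2$,
\[
\frac1n\sum_{i\in S}s_i\Cov_{Q_i}\big(u_i,w(\cdot,y_i)\big)=-\frac1n\sum_{i\in S}s_i\Cov_{Q_i}\big(a,w(\cdot,y_i)\big)\to0.
\]
Only the term $\beta\tilde X$ therefore contributes to $\langle u,h\rangle_*$. The Cauchy--Schwarz inequality gives $\langle u,h\rangle_*^2\le\|u\|_*^2\,\rho\,\E[\beta(Y)^2\tilde X^2]$. By Corollary \ref{cor:cp}, $J_n\to\rho|h_2|_\circ^2$. This proves the bound.

If $\varrho=1$ then $w=0$, so $h_2$ is affine $F^y$-almost everywhere for some $y$. When $f_R>0$, the laws $F^y$ and $F$ are equivalent, which proves the second claim.

In the Gaussian case, $h_2$ is proportional to $x^2-1$. The variables $\hat X=\E[X\mid Y]$ and $\tilde X$ are independent centred Gaussians, with variances $v=1/(1+c)$ and $1-v$. Moreover, $X^2-\E[X^2\mid Y]=2\hat X\tilde X+\{\tilde X^2-(1-v)\}$. Hence
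\[
\varrho=\frac{4v(1-v)}{4v(1-v)+2(1-v)^2}=\frac{2}{2+c}.\qedhere
\]
\end{proof}

\end{document}
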